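\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\N}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{MyThm}{Theorem}
\newtheorem{MyLem}[MyThm]{Lemma}
\newtheorem{MyCorr}[MyThm]{Corollary}
\newtheorem{MyDef}[MyThm]{Definition}
\newtheorem{MyExa}[MyThm]{Example}
\newtheorem{MyPro}[MyThm]{Proposition}
\numberwithin{MyThm}{section}

\begin{document}

\title{On Pure Equilibria over Finite Networks:\\ A Dichotomy for Pairwise Games with Stubborn Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study games in which every player on a finite undirected graph picks one of finitely many actions and collects the payoffs of two-player games with the neighbors. Players come in finitely many types, and some players may be stubborn. For the two-action coordination game behind the linear threshold model, every network has a pure Nash equilibrium. We determine all the games with this property, assuming only that no action is payoff-equivalent to a mixture of other actions.

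To a game we attach a square matrix indexed by the walls between its best-response regions. Every network has a pure equilibrium if and only if each irreducible block of this matrix can be made symmetric by positively rescaling its rows, or non-negative by reorienting the walls. For a fixed game with rational payoffs, an equilibrium can then be found in polynomial time. For every other such game, deciding existence is NP-complete, even on simple graphs of bounded degree. When the players have arbitrary private biases and share one payoff matrix, in which no two rows and no two columns differ by a constant, exactly three families guarantee an equilibrium: potential games, supermodular games and rank-one games of strategic substitutes.
\end{abstract}

\section{Introduction}

Many decisions are taken once and then tested against each of one's contacts: a firm settles on a standard, a person on a language, a transmitter on a frequency. The usual model places a two-player game on every edge of a graph and asks each player to use the same action on all of them. Its basic prediction is a pure Nash equilibrium. The modeler typically knows the pairwise game much better than the graph, and so needs an equilibrium to exist whatever the graph may be.

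Adam, Dahleh and Ozdaglar \cite{ADO} studied this model for two-action coordination games with heterogeneous players, some of whom may be locked into one action. They identified best response with the linear threshold rule, showed that play reaches a cycle of length at most two in quadratic time, and proved that counting the fixed points is \#P-complete. They also showed that the cycles stay short when every player inverts the rule. In their game, existence of a pure equilibrium is assured twice over. The game has a potential \cite{MS}, and its best responses are monotone \cite{Tarski,Topkis}. With a third action, or with a mixture of rules, both arguments can fail. This leaves open whether other arguments are waiting to be found.

In this paper, we settle the question for games with finitely many actions and player types. Networks may contain stubborn players, and we assume that no action is payoff-equivalent to a mixture of other actions. Two actions form a \emph{wall} if they are the only best responses to some fully mixed neighborhood. We record how much a neighbor who crosses one wall changes a player's incentive to cross another. The resulting matrix splits into irreducible \emph{blocks}. A block is \emph{symmetric} if a positive rescaling of its rows makes it a symmetric matrix, and \emph{monotone} if some orientation of its walls makes it non-negative. We give three groups of results.

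We first show that every network has a pure equilibrium when each block is symmetric or monotone. The two conditions concern only pairs of walls, and different blocks may satisfy different ones. We isolate one block at a time. For a symmetric block, we assemble a potential with the help of the nerve theorem. For a monotone block, the natural order on actions need not be a lattice, and we replace Tarski's theorem by a homotopy of monotone maps. For a fixed game with rational payoffs, the proof is a polynomial-time algorithm.

We then show that there is no further source of existence. If one block is neither symmetric nor monotone, some network has no pure equilibrium, and for rational payoffs the existence problem is NP-complete. The difficulty is that our graphs are simple and unweighted, and that indifferent players may choose freely. A group of players can then split and imitate a mixed equilibrium. We exclude such splits by a parity argument.

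Finally, we work out three consequences. Suppose the players share a payoff matrix, with no two rows or columns differing by a constant, and have arbitrary private biases. Then the three classical families, namely potential games \cite{MS}, supermodular games \cite{Topkis} and strategic substitutes with additive aggregation \cite{DHZ,Kuk}, are the only ones that guarantee an equilibrium. Next, in the coordination game of \cite{ADO} with three or more actions, any two non-proportional types destroy the guarantee. As a by-product, under a cautious tie-breaking rule, parallel best response has cycles of length at most two on all networks exactly when all the blocks are symmetric.

The paper is related to several lines of work on existence. Davis et al.\ \cite{Davis} showed that pure equilibria of a two-player game and of its networked version do not in general imply one another. Sufficient conditions and local obstructions are known for populations of conformists, rebels and stubborn players \cite{RRC,CSZ,PCZ}. Neary \cite{Neary} varies the game instead of the graph, and characterizes the graphs on which all binary games of strategic substitutes have pure equilibria. NP-completeness is known when the payoffs are part of the input \cite{GGS}. We instead fix the payoffs and classify every choice, in the manner of Schaefer \cite{Sch}. Characterizations of guaranteed existence have been obtained in other models, notably weighted congestion games \cite{HK} and cost sharing games \cite{GMW}. We know of no earlier one for general pairwise games on graphs.

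The closest antecedent of our symmetry condition is due to Bayer, Kozics and Sz\H{o}ke \cite{BKS}. For a continuous public goods game on a given directed network, they characterize the weight matrices that can be rescaled to symmetric ones, and exhibit best-response cycles on directed rings and on links of opposite signs. The same two patterns are the starting point of our hardness proofs. The bound of two on cycle lengths under symmetric influences goes back to \cite{GO,PS}. From \cite{ADO} we borrow the bipartite expansion and the idea of simulating weights by copies of players.

Section 2 sets up the model, and Section 3 defines the blocks and states the results. Sections 4 and 5 prove the two halves of the dichotomy and may be read independently. Section 6 treats the two special classes of games, Section 7 treats convergence cycles, and Section 8 concludes.

\section{Model}

The primary model has finitely many types of players. The extension model has one type, and gives each player a private bias.

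\subsection{The Primary Model}

A \emph{game} consists of a finite set $A$ of actions, a partition of $A$ into sets $A_\tau$, one for each \emph{type} $\tau$, and a matrix $M\in\RR^{A\times A}$. A player using $a$ receives $M(a,b)$ from each neighbor using $b$. We write $M_a\in\RR^A$ for row $a$, and $\delta_a\in\RR^A$ for the unit vector at $a$. We assume throughout that
\begin{equation}\label{convex}
\text{for all $\tau$ and $a\in A_\tau$, the row $M_a$ is not in the convex hull of $\{M_b : b\in A_\tau\setminus\{a\}\}$.}
\end{equation}

A \emph{network} is a finite simple undirected graph on $n$ players, in which player $i$ has neighborhood $\N_i$. Each player is either \emph{ordinary}, with a type $\tau$ and action set $A_\tau$, or \emph{stubborn}, with one prescribed action in $A$. Stubborn players play the role of the non-valid nodes of \cite{ADO}. In a profile $x$, player $i$ receives
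\[
\ip{M_{x_i}}{\nu_i(x)},\qquad\text{where }\nu_i(x)=\sum_{j\in\N_i}\delta_{x_j}.
\]
An \emph{equilibrium} is a pure profile in which no ordinary player can strictly gain by changing action. In all complexity statements, the game is fixed and the network is the input.

\subsection{The Extension Model}

Here all the players are ordinary and share one action set $A$, with $|A|\ge2$, and one matrix $M$. Player $i$ also has a \emph{bias} $b_i\in\RR^A$, and receives $b_i(x_i)+\ip{M_{x_i}}{\nu_i(x)}$. Condition (\ref{convex}) is not required. When $M$ is the $2\times2$ identity matrix, choosing the biases amounts to choosing the thresholds in the linear threshold model.

\section{Description of the Best Responses}

\subsection{From Payoffs to Walls}

For a vector $h\in\RR^A$ with positive entries, written $h>0$, let $\beta_\tau(h)$ be the set of actions $a\in A_\tau$ that maximize $\ip{M_a}{h}$. We write $\beta_i$ for $\beta_\tau$ when player $i$ has type $\tau$.

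\begin{MyDef}
A \emph{wall} is a pair of distinct actions $\{a,b\}$ such that $\beta_\tau(h)=\{a,b\}$ for some $\tau$ and some $h>0$. If the wall is oriented as $e=(a,b)$, with \emph{tail} $a$ and \emph{head} $b$, we put $m_e=M_b-M_a$ and $\delta_e=\delta_b-\delta_a$. The \emph{influence} of a wall $f$ on a wall $e$ is
\[
J(e,f)=\ip{m_e}{\delta_f}.
\]
\end{MyDef}

Thus $J(e,f)$ is the change in the incentive to cross $e$ when one neighbor crosses $f$. Reversing a wall negates its row and its column in $J$.

\begin{MyDef}
The \emph{influence digraph} has the walls as vertices, and an arc $f\to e$ (possibly a loop) whenever $J(e,f)\neq0$. Its strongly connected components are the \emph{blocks} of the game. A set $B$ of walls is
\begin{itemize}
\item \emph{symmetric} if there are numbers $\lambda_e>0$ with $\lambda_eJ(e,f)=\lambda_fJ(f,e)$ for all $e,f\in B$;
\item \emph{monotone} if its walls can be oriented so that $J(e,f)\ge0$ for all $e,f\in B$.
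\end{itemize}
\end{MyDef}

Both properties pass to subsets, and a single wall is always symmetric. The walls can be found by linear programming, and each property can be tested on a block by propagating values along a spanning tree.

\begin{MyExa}
In the game of \cite{ADO}, a player of type $q\in(0,1)$ earns $q$ for a match on white and $1-q$ for a match on black. Each type has one wall. Orienting every wall from white to black gives $J\equiv1$, so the only block is both symmetric and monotone. If all the types negate their payoffs, then $J\equiv-1$, which is symmetric and not monotone. If some types do and others do not, the block is neither.
\end{MyExa}

\begin{MyExa}\label{open}
Consider one type with rows $M_1=(0,0,0)$, $M_2=(3,1,-1)$ and $M_3=(4,-1,-4)$. Since $M_3-M_2<M_2-M_1$ entrywise, actions $1$ and $3$ are never optimal together. The walls are $e=(1,2)$ and $f=(2,3)$, with $J(e,f)=-2$ and $J(f,e)=-3$. The block is symmetric, and it remains so under every small perturbation of $M$.
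\end{MyExa}

\subsection{An Overview of the Results}

\begin{MyThm}\label{main}
Fix a game in the primary model.
\begin{enumerate}
\item[(a)] If every block is symmetric or monotone, then every network has an equilibrium. If moreover the payoffs are rational, an equilibrium can be computed in polynomial time.
\item[(b)] Otherwise, some network has no equilibrium. If moreover the payoffs are rational, deciding whether a network has an equilibrium is NP-complete, even when the degrees are bounded by a constant depending only on the game.
\end{enumerate}
\end{MyThm}

In the extension model, the criterion can be solved explicitly.

\begin{MyThm}\label{bias}
In the extension model, suppose that no two rows of $M$, and no two columns of $M$, differ by a constant vector. An equilibrium exists for all graphs and all biases if and only if, after subtracting a matrix of the form $\alpha(a)+\gamma(b)$ from $M$, one of the following holds:
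\begin{enumerate}
\item[(i)] $M$ is a symmetric matrix;
\item[(ii)] for some linear order on $A$, $M(a',b')+M(a,b)\ge M(a',b)+M(a,b')$ whenever $a<a'$ and $b<b'$;
\item[(iii)] $M(a,b)=-u(a)v(b)$, where $u$ and $v$ are strictly increasing in some linear order on $A$.
\end{enumerate}
If none holds and $M$ is rational, deciding existence for a given graph and given rational biases is NP-complete.
\end{MyThm}

The matrix of Example \ref{open} belongs to none of these families. The class in Theorem \ref{main}(a) is therefore strictly larger than the classical ones.

\begin{MyCorr}\label{colors}
Suppose there are $k\ge3$ colors, each of finitely many types is a vector $q\in\RR^k$ with positive entries, and a player of type $q$ who chooses color $c$ earns $q_c$ for each neighbor of that color. Case (a) of Theorem \ref{main} holds if all the types are proportional, and case (b) holds otherwise.
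\end{MyCorr}

To define dynamics, fix $\rho>0$ such that the numbers $\ip{M_a}{\rho}$ are distinct within each type. For an ordinary player $i$, let $F_i(x)$ be the best response to $x$ with the largest value of $\ip{M_a}{\rho}$. For a stubborn player, let $F_i(x)=x_i$. The \emph{parallel dynamics} iterate the map $F=(F_i)_i$.

\begin{MyThm}\label{cycles}
In the primary model, the cycles of $F$ have length at most $2$ on every network if and only if every block is symmetric. In that case, if the payoffs are rational, a cycle is reached in $O(n^2)$ steps.
\end{MyThm}

\section{On the Existence of Equilibria}

We prove Theorem \ref{main}(a) by shrinking the players' action sets in stages. Each stage removes at least one wall from play.

Fix a network. The \emph{field} of player $i$ is $h_i(x)=\nu_i(x)+\varepsilon\rho$. We take $\varepsilon>0$ so small that, for actions $a\ne b$ of a common type, $\varepsilon|\ip{M_a-M_b}{\rho}|$ is less than half of every non-zero value of $|\ip{M_a-M_b}{\nu_i(x)}|$. Then $\beta_i(h_i(x))=\{F_i(x)\}$ for ordinary $i$, and there is $\Delta>0$ with
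\begin{equation}\label{gap}
|\ip{M_a-M_b}{h_i(x)}|\ge\Delta\qquad\text{for all $i$, $x$ and all $a\neq b$ of a common type.}
\end{equation}
If the payoffs are rational, then $\varepsilon$ and $\Delta$ can be chosen independently of the network, because $\nu_i(x)$ is an integer vector. For the algorithm, we take $\rho$ and $\varepsilon$ rational. Every fixed point of $F$ is an equilibrium, so it suffices to find one.

\subsection{Walks and Boxes}

By (\ref{convex}), $\beta_\tau(h)$ is the vertex set of a face of the polytope spanned by the rows of type $\tau$. Each edge of this face is exposed by a small perturbation of $h$, and so it is a wall. We use the following standard fact.
\begin{quote}
$(\ast)$ Given a linear function on a polytope, every vertex is joined to every maximizing vertex by a path of edges along which the function does not decrease.
\end{quote}

\begin{MyLem}\label{walk}
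Let $h,h'>0$, $a\in\beta_\tau(h)$ and $a'\in\beta_\tau(h')$. There is a walk from $a$ to $a'$ along walls such that, for each step $e$, both ends of $e$ are optimal at some common point of the segment $[h,h']$, and $\ip{m_e}{h'}\ge0$.
\end{MyLem}

\begin{proof}
Put $h^s=(1-s)h+sh'$. Suppose the walk has reached an action of $\beta_\tau(h^s)$ with $s<1$. By $(\ast)$, continue inside this face to an action $b$ that maximizes $\ip{M_b}{h'}$ on it. Then $b$ remains optimal on an interval $[s,s']$ with $s'>s$. Take $s'\le1$ maximal, and repeat from $s'$. No action serves twice as $b$, so we reach $s=1$. We finish with any path to $a'$ inside $\beta_\tau(h')$.
\end{proof}

The next definition is that of a set closed under rational behavior \cite{BW}.

\begin{MyDef}
A \emph{box} is a non-empty product set $X=\prod_iX_i$ of profiles. Let $K_i(X)$ be the convex hull of $\{h_i(x):x\in X\}$. For ordinary $i$, let $\hat X_i$ be the union of the sets $\beta_i(h)$ over $h\in K_i(X)$, and for stubborn $i$ let $\hat X_i=X_i$. The box is \emph{closed} if $\hat X\subseteq X$, and \emph{tight} if $\hat X=X$. A wall is \emph{active for} an ordinary player $i$ if both its ends lie in $\beta_i(h)$ for some $h\in K_i(X)$. It is \emph{active} if it is active for some player.
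\end{MyDef}

The box of all profiles is closed. If $X$ is closed, then so is $\hat X$. Hence at most $n|A|$ applications of $X\mapsto\hat X$ turn a closed box into a tight one. Shrinking a box never activates a wall.

In a tight box, Lemma \ref{walk} joins any two actions of $X_i$ by walls active for $i$. In particular, \emph{a tight box with no active wall consists of a single fixed point of $F$}.

Until Section \ref{together}, fix a tight box $X$ that has an active wall. Write $K_i=K_i(X)$, and fix a profile $x^0\in X$. In the influence digraph restricted to the active walls, let $B$ be a strongly connected component that no arc enters from outside. Define
\[
V=\{v\in\RR^A:\ip{m_e}{v}=0\text{ for all }e\in B\}.
\]
By the choice of $B$,
\begin{equation}\label{source}
\delta_f\in V\qquad\text{for every active wall }f\notin B.
\end{equation}
Write $a\sim b$ if $\delta_a-\delta_b\in V$. The \emph{cell} of $x\in X$ is the box $\prod_i\{a\in X_i:a\sim x_i\}$.

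\begin{MyLem}\label{descent}
Let $Y$ be a cell. No wall of $B$ is active in $Y$. If each ordinary player $i$ has some $y\in Y$ with $F_i(y)\in Y_i$, then $Y$ is closed.
\end{MyLem}

\begin{proof}
For $y\in Y$ we have $K_i(Y)\subseteq h_i(y)+V$. So for $e\in B$, the function $\ip{m_e}{\cdot}$ is constant on $K_i(Y)$, and the constant is non-zero by (\ref{gap}). Thus $e$ is not active in $Y$.

Now let $F_i(y)\in Y_i$, $h\in K_i(Y)$ and $a\in\beta_i(h)$. Then $a\in X_i$, since $X$ is closed. Lemma \ref{walk} joins $F_i(y)$ to $a$ by walls active in $Y$. These walls are active in $X$ and lie outside $B$. By (\ref{source}), $a\sim F_i(y)$, and so $a\in Y_i$.
\end{proof}

To remove $B$ from play, it is therefore enough to find $x\in X$ with $F_i(x)\sim x_i$ for all $i$.

\subsection{Symmetric Components}

We use the nerve theorem in the following form \cite{Bj}: if finitely many polytopes have a convex union, then the simplicial complex of their subfamilies with non-empty intersection is contractible.

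\begin{MyLem}\label{potential}
Suppose $B$ is symmetric. There is a function $\Psi$ on $X$ with $|\Psi|\le\kappa n^2$, where $\kappa$ depends only on the game, such that replacing $x_i$ by $F_i(x)$ never decreases $\Psi$, and increases it by at least $\Delta$ if $F_i(x)\not\sim x_i$.
\end{MyLem}

\begin{proof}
Scale the multipliers so that $\lambda_e\ge1$ on $B$, and put $\lambda_e=0$ for the other active walls. By (\ref{source}), the matrix $\big(\lambda_eJ(e,f)\big)$ indexed by all the active walls is symmetric. It annihilates every vector $(t_f)$ with $\sum_ft_f\delta_f=0$. It therefore defines a symmetric bilinear form $S$ on the span $U$ of the active vectors $\delta_f$, and
\begin{equation}\label{form}
S(\delta_e,v)=\lambda_e\ip{m_e}{v}\qquad\text{for all active $e$ and all $v\in U$.}
\end{equation}
Since $X$ is tight, $\delta_a-\delta_b\in U$ whenever $a,b\in X_j$. Hence the difference of any two points of $K_i$ lies in $U$.

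We next build a private term for each ordinary player $i$. The polytopes
\[
R_a=\{h\in K_i:a\in\beta_i(h)\},\qquad a\in X_i,
\]
are non-empty and cover $K_i$. If $h\in R_a\cap R_b$, set
\[
\omega(a,b)=S\big(\delta_b-\delta_a,\;h_i(x^0)-h\big).
\]
This value does not depend on $h$. Indeed, if $h'$ is another point of $R_a\cap R_b$, then $a$ and $b$ are vertices of the face $\beta_i(\frac{h+h'}2)=\beta_i(h)\cap\beta_i(h')$. They are thus joined by active walls $e$ with $\ip{m_e}{h-h'}=0$, and (\ref{form}) gives $S(\delta_b-\delta_a,h-h')=0$.

If $R_a$, $R_b$ and $R_c$ share a point, evaluating there gives $\omega(a,b)+\omega(b,c)+\omega(c,a)=0$. So $\omega$ is a $1$-cocycle on the nerve of the cover. As the nerve is contractible, there is a function $\phi_i$ on $X_i$ with $\omega(a,b)=\phi_i(b)-\phi_i(a)$ and $\phi_i(x^0_i)=0$. Each value of $\phi_i$ is a sum of fewer than $|A|$ values of $\omega$, so $|\phi_i|=O(|\N_i|)$. Put $\phi_i=0$ for stubborn $i$, and define
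\[
\Psi(x)=\sum_{\text{edges }ij}S\big(\delta_{x_i}-\delta_{x^0_i},\,\delta_{x_j}-\delta_{x^0_j}\big)+\sum_i\phi_i(x_i).
\]
With the multipliers of each symmetric set fixed once, only finitely many forms $S$ arise from a given game. Hence $|\Psi|\le\kappa n^2$.

Suppose player $i$ moves across a wall $e=(a,b)$ active for $i$, and let $h\in R_a\cap R_b$. Since $\ip{m_e}{h}=0$, the change in $\Psi$ is
\[
S\big(\delta_e,h_i(x)-h_i(x^0)\big)+\omega(a,b)=S\big(\delta_e,h_i(x)-h\big)=\lambda_e\ip{m_e}{h_i(x)}.
\]
By tightness, $x_i$ is optimal at some point of $K_i$. Lemma \ref{walk}, with $h'=h_i(x)$, breaks the move from $x_i$ to $F_i(x)$ into steps of this kind with $\ip{m_e}{h_i(x)}\ge0$. By (\ref{gap}), each of these numbers is at least $\Delta$. If $F_i(x)\not\sim x_i$, then by (\ref{source}) one of the steps lies in $B$.
\end{proof}

\subsection{Monotone Components}

We carry a fixed point along a sequence of monotone maps, each comparable with the next. This device is familiar from the fixed point theory of finite posets \cite{BB}. Here the sequence comes from switching on the interaction gradually.

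\begin{MyLem}\label{monotone}
Suppose $B$ is monotone and contains an arc. Then some $x\in X$ satisfies $F_i(x)\sim x_i$ for all $i$. For rational payoffs, such an $x$ can be found in polynomial time.
\end{MyLem}

\begin{proof}
Orient $B$ so that $J\ge0$ on it. Let $C$ be the cone generated by the vectors $\delta_f$ for $f\in B$, together with $\pm\delta_f$ for the other active walls. By (\ref{source}), $\ip{m_e}{v}\ge0$ for all $e\in B$ and $v\in C$. Write $a\preceq b$ if $\delta_b-\delta_a\in C$, and compare profiles coordinatewise. This is a preorder, and $a\preceq b\preceq a$ implies $a\sim b$.

Call a vector $w$ \emph{rising} if $\ip{m_e}{w}>0$ for all $e\in B$. Every wall of $B$ receives an arc from $B$, so $w^*=\sum_{f\in B}\delta_f$ is rising.

\emph{Greatest best responses.} Let $h\in K_i$, and let $b$ maximize $\ip{M_b}{w}$ over $\beta_i(h)$ for a rising $w$. By $(\ast)$, every $a\in\beta_i(h)$ is joined to $b$ by active walls along which $\ip{\cdot}{w}$ does not decrease. Such a path crosses the walls of $B$ only from tail to head, so $a\preceq b$. Thus $\beta_i(h)$ has a greatest element. Let $T_i(h)$ be one, chosen using $w^*$.

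\emph{Monotonicity.} We claim that $T_i(h)\preceq T_i(h')$ whenever $h,h'\in K_i$ and $v=h'-h\in C$. Put $h^s=h+sv$ and let $s<1$. For small $t>0$, an action $b$ that maximizes $\ip{M_b}{v+tw^*}$ over $\beta_i(h^s)$ also maximizes $\ip{M_b}{v}$ there. It therefore remains optimal on an interval $[s,s']$ with $s'>s$, and we take $s'\le1$ maximal. Since $v+tw^*$ is rising, $T_i(h^s)\preceq b\preceq T_i(h^{s'})$. As in Lemma \ref{walk}, finitely many repetitions lead from $s=0$ to $s=1$.

\emph{The homotopy.} For $s\in[0,1]$, define $\Phi^s:X\to X$ by
\[
\Phi^s_i(x)=T_i\big((1-s)h_i(x^0)+s\,h_i(x)\big)
\]
for ordinary $i$, leaving the stubborn players fixed. Each $\Phi^s$ preserves $\preceq$. The map $\Phi^0$ is constant, and $\Phi^1=F$.

Call $s\in[0,1]$ \emph{critical} if $s\in\{0,1\}$ or
\[
\ip{M_a-M_b}{(1-s)h_i(x^0)+s(\nu+\varepsilon\rho)}=0
\]
for some player $i$, some $a\ne b$ of a common type and some $\nu\in\{0,\dots,n\}^A$. By (\ref{gap}), none of these equations holds at $s=0$, so each has at most one root. There are thus polynomially many critical values. Strictly between two consecutive ones, all the best responses involved are unique and constant in $s$. By continuity, they remain best responses at both ends. Hence, if $s'$ is the midpoint and $s$ is either end, then $\Phi^{s'}(x)\preceq\Phi^s(x)$ for all $x$.

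List the critical values and the midpoints in increasing order. Call $x$ \emph{stationary} for a map $\Phi$ if $x\preceq\Phi(x)\preceq x$. The constant value of $\Phi^0$ is stationary for $\Phi^0$. If $x$ is stationary for one map in the list and $\Phi$ is the next, then $x\preceq\Phi(x)$ or $\Phi(x)\preceq x$. The iterates of $x$ under $\Phi$ therefore form a monotone sequence. Each coordinate moves strictly fewer than $|A|$ times, so within $n|A|$ iterations we reach a profile stationary for $\Phi$. At the end of the list, we obtain a profile stationary for $F$, as required.
\end{proof}

\subsection{General Games}\label{together}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Start from the box of all profiles and make it tight. If no wall is active, we have a fixed point. Otherwise choose $B$ as above. It lies inside a block, so it is symmetric or monotone. If it contains no arc, it is a single wall and is symmetric.

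If $B$ is symmetric, start anywhere in the box and repeatedly update a player with $F_i(x)\not\sim x_i$. By Lemma \ref{potential}, this stops after at most $2\kappa n^2/\Delta$ updates. If $B$ is not symmetric, apply Lemma \ref{monotone}. Either way, we get a profile $x$ with $F_i(x)\sim x_i$ for all $i$. By Lemma \ref{descent}, its cell is a closed box with fewer active walls. Make it tight and repeat.

The number of stages is at most the number of walls. For rational payoffs, $\hat X$ and the active walls are computed by linear programming, and each stage takes polynomial time.
\end{proof}

\section{On the Complexity of Existence}

We now prove Theorem \ref{main}(b). Membership in NP is clear. Multiplying $M$ by a positive rational, we assume that $|J(e,f)|\le1$ for all walls.

Two walls form an \emph{opposed pair} if $J(e,f)J(f,e)<0$. An arc $f\to e$ has \emph{sign} $\sgn J(e,f)$ and \emph{gain} $|J(e,f)|/|J(f,e)|\in(0,\infty]$. The sign and the gain of a directed walk are the products over its arcs. For a closed walk, neither depends on the orientations of the walls. The next lemma restates the classical cycle criteria for symmetrizability (see \cite{BKS}) and for balance \cite{Harary}.

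\begin{MyLem}\label{criteria}
A block that is not symmetric contains an opposed pair or a closed walk of gain greater than $1$. A block that is not monotone contains a closed walk of negative sign.
\end{MyLem}

\begin{proof}
Fix a root wall in the block. Suppose there is no opposed pair and all closed walks have gain at most $1$. Every arc lies on a closed walk, so it has finite gain, and its reverse is also an arc. Reversing a closed walk inverts its gain, so all closed walks have gain $1$. All walks from the root to $e$ then have the same gain, say $1/\lambda_e$. This gives $\lambda_e|J(e,f)|=\lambda_f|J(f,e)|$, and the signs agree.

If all closed walks are positive, then all walks from the root to $e$ have the same sign. Orienting each $e$ to make this sign positive makes every arc positive.
\end{proof}

\subsection{From Circuits to Networks}

Stubborn neighbors can confine a player to the two ends of a wall, and so turn the player into a threshold unit.

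\begin{MyDef}
A \emph{circuit} is a finite simple graph with positive rational edge weights $w_{uv}$, in which each node $u$ carries an oriented wall $e_u$ and a real threshold $\theta_u$. Some pairwise non-adjacent nodes are marked as \emph{hubs}. We require that, at every other node, all the edges leading to hubs have the same weight.
\end{MyDef}

\begin{MyLem}\label{realize}
For every circuit and every $\eta>0$, there is a network whose ordinary players are divided into clusters, one for each node, with the following properties.
\begin{enumerate}
\item[(1)] In every profile, the best responses of a player in cluster $u$ are ends of $e_u$. We give the head of $e_u$ the sign $+1$ and the tail the sign $-1$.
\item[(2)] If all the ordinary players use ends of their walls, then for a player $i$ in cluster $u$, the payoff of $+1$ minus the payoff of $-1$ is a positive multiple of the \emph{input}
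\[
\sum_vw_{uv}J(e_u,e_v)\,s_v(i)-\theta_u+\zeta_u.
\]
Here $s_v(i)$ is the mean sign of the neighbors of $i$ in cluster $v$, and $|\zeta_u|\le\eta$.
\item[(3)] The cluster of a hub is completely joined to each adjacent cluster. All the players of cluster $u$ see the same count vector $\sigma_u$ of stubborn actions.
\end{enumerate}
These properties persist if any of the vectors $\sigma_u$ are increased by one unit vector each. If $\eta$ is fixed and the degrees, weights and thresholds of the circuit range over a fixed finite set, the network has bounded degree and linear size.
\end{MyLem}

\begin{proof}
Scaling the weights, the thresholds and $\eta$ together, assume the weights are integers. Let $R$ be a large common multiple of the weights. A hub gets $n_u=R$ players. Any other node gets $n_u=\ell_uR^2$ players, where $\ell_u$ is the weight of its edges to hubs, or $1$ if there are none.

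Join adjacent clusters by a biregular simple bipartite graph with $w_{uv}R^3$ edges. Such a graph exists because this number is a multiple of $n_u$ and $n_v$ and is at most $n_un_v$: the players of one side can take consecutive cyclic intervals of the other side. If $u$ or $v$ is a hub, the graph is complete. A player of $u$ has $k_uw_{uv}$ neighbors in $v$, where $k_u=R^3/n_u$ tends to infinity with $R$.

Let $m=m_{e_u}$, and let $\mu_v$ be the average of the unit vectors at the two ends of $e_v$. The payoff difference in (2) equals
\[
\ip{m}{\sigma_u}+k_u\sum_vw_{uv}\ip{m}{\mu_v}+\frac{k_u}{2}\sum_vw_{uv}J(e_u,e_v)\,s_v(i).
\]
Put $t=-k_u\sum_vw_{uv}\ip{m}{\mu_v}-k_u\theta_u/2$. Choose $h>0$ at which exactly the two ends of $e_u$ are optimal, and let $\sigma_u$ be $Lh+t\,m/\ip{m}{m}$ rounded down entrywise. Attach pendant stubborn players with these counts to each player of $u$. For large $L$, the counts are non-negative and (1) holds. Even after a unit vector is added, $|\ip{m}{\sigma_u}-t|\le2\|m\|_1$. So $|\zeta_u|\le4\|m\|_1/k_u\le\eta$ for large $R$.

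Under the last hypothesis, the same $R$ and $L$ serve for all the circuits.
\end{proof}

We write $\bar u\in[-1,1]$ for the mean sign of cluster $u$. A cluster may split, in which case $|\bar u|<1$. The next lemma is the tool that rules out equilibria with split clusters. Indices are taken modulo $3$.

\begin{MyLem}\label{parity}
Let $y_0,y_1,y_2$ be hubs with the same oriented wall $f$, such that every node adjacent to one of them is adjacent to exactly two. Let $z_0,z_1,z_2$ be nodes. After possibly adding a unit vector to $\sigma_{y_0}$, no equilibrium satisfies both of the following for all $j$:
\begin{align}
|\bar z_j+\bar z_{j+1}|\ge\tfrac15\quad&\Longrightarrow\quad\bar y_j=\sgn(\bar z_j+\bar z_{j+1}),\label{impl1}\\
|\bar y_{j-1}+\bar y_j|\ge\tfrac15\quad&\Longrightarrow\quad\bar z_j=-\sgn(\bar y_{j-1}+\bar y_j).\label{impl2}
\end{align}
\end{MyLem}

\begin{proof}
Let $\Lambda$ be the additive group generated by the entries of $m_f$. It is non-zero, finitely generated and torsion-free, so some entry of $m_f$ lies outside $2\Lambda$. Adding the corresponding unit vector to $\sigma_{y_0}$ if necessary, we arrange that
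\begin{equation}\label{odd}
\ip{m_f}{\sigma_{y_0}+\sigma_{y_1}+\sigma_{y_2}}\notin2\Lambda.
\end{equation}

Suppose an equilibrium satisfies (\ref{impl1}) and (\ref{impl2}). In the identity
\[
\sum_j\bar y_j(\bar z_j+\bar z_{j+1})=\sum_j\bar z_j(\bar y_{j-1}+\bar y_j),
\]
each term on the left is at least $-\frac15$, and the $j$th term on the right is at most $\frac25-|\bar y_{j-1}+\bar y_j|$. So $\sum_j|\bar y_{j-1}+\bar y_j|\le\frac95$. Since
\[
2\bar y_j=(\bar y_{j-1}+\bar y_j)+(\bar y_j+\bar y_{j+1})-(\bar y_{j+1}+\bar y_{j-1}),
\]
we get $|\bar y_j|\le\frac9{10}$. Both signs therefore occur in each cluster $y_j$.

All the players of $y_j$ see the same count vector $\nu^j$, so they are indifferent: $\ip{m_f}{\nu^j}=0$. In the sum of these three equations, every ordinary neighbor is counted exactly twice. This contradicts (\ref{odd}).
\end{proof}

\subsection{Opposed Pairs}

\begin{MyPro}\label{opposed}
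If the game has an opposed pair, the conclusions of Theorem \ref{main}(b) hold.
\end{MyPro}

\begin{proof}
Orient the pair so that $J(f,e)>0>J(e,f)$. Take three nodes $z_j$ with wall $e$ and three hubs $y_j$ with wall $f$. Join $y_j$ to $z_j$ and $z_{j+1}$, with unit weights and zero thresholds. For small $\eta$, every equilibrium satisfies (\ref{impl1}) and (\ref{impl2}). By Lemma \ref{parity}, there is none.

For rational payoffs, we reduce from the following problem: given variables in $\{\pm1\}$ and constraints stating that four variables sum to zero, is there a solution? It is NP-complete by Schaefer's theorem \cite{Sch}. Two constraints $\xi+\alpha_1+\alpha_2+\alpha_3=0$ and $\xi'+\alpha_1+\alpha_2+\alpha_3=0$, with fresh $\alpha_l$, express exactly that $\xi=\xi'$. By chaining copies of the variables, we may thus assume that each constraint has four distinct variables and that each variable occurs at most three times.

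Create one player with wall $e$ for each variable, and two players with wall $f$ for each constraint. Join each constraint player to its four variables. Every player now has an even number $2k$ of ordinary neighbors, all with the same wall $\{a,b\}$. Attach stubborn neighbors with count vector $Lh-k(\delta_a+\delta_b)$. Here $L$ is a large integer, and $h>0$ is an integer vector at which exactly the ends of the player's own wall are optimal. Such an $h$ exists by rationality. Each player is then confined to these two actions. The payoff difference between them is exactly the sum of the neighboring signs times $J(f,e)/2$ for a constraint player, and times $J(e,f)/2$ for a variable player.

Given a solution, give opposite signs to the two players of each constraint. Everyone is indifferent, so this is an equilibrium. Conversely, in an equilibrium, sum the products of signs over all edges between ordinary players. Grouped by variable players, the total is at most $0$. Grouped by constraint players, it is the sum of the absolute values of the constraint sums. Hence all the constraints hold.
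\end{proof}

\subsection{Walks with Gain}

By Lemma \ref{criteria}, it remains to treat a block that contains both a closed walk of gain greater than $1$ and a negative closed walk. All the walls in this subsection belong to this block. Gain lets us build links that act strongly in one direction and weakly in the other.

\begin{MyLem}\label{wire}
Let $u$ and $v$ be nodes, possibly equal, and let $H\neq0$. We can join $u$ to $v$ by a path of at least two new nodes, called a \emph{wire of strength $H$}, such that for small $\eta$:
\begin{enumerate}
\item[(1)] if the cluster preceding a new node has uniform sign $s$, then $s$ is the unique best response in the cluster of that node;
\item[(2)] the first edge contributes at most $1$ in absolute value to the input of $u$;
\item[(3)] if the last new cluster has uniform sign $s$, it contributes $Hs$ to the input of $v$, up to an error of at most $1$.
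\end{enumerate}
\end{MyLem}

\begin{proof}
Choose a directed walk $e_u=g_0\to g_1\to\dots\to g_k\to g_{k+1}=e_v$ with $k\ge2$. The new nodes carry zero thresholds and the walls $g_1,\dots,g_k$, oriented one after another so that $J(g_l,g_{l-1})>0$. Let $w_l$ be the weight of the edge between positions $l$ and $l+1$. Set $w_0=1$ and $w_k=\lceil|H|/|J(e_v,g_k)|\rceil$. Then (2) holds, and (3) holds provided the walk has the sign of $H$. Property (1) holds for small $\eta$ provided that
\begin{equation}\label{ratio}
\frac{w_l}{w_{l-1}}<r_l:=\frac{J(g_l,g_{l-1})}{|J(g_l,g_{l+1})|}\in(0,\infty]\qquad(1\le l\le k).
\end{equation}
Suitable rational weights exist whenever $\prod_lr_l>w_k$.

Fix the first and last arcs of the walk. Then $\prod_lr_l$ is a fixed element of $(0,\infty]$ times the gain of the inner walk from $g_1$ to $g_k$. Let the inner walk visit both of the given closed walks. Traversing the negative one once or not at all sets the sign. Traversing the other a large even number of times then makes the gain as large as needed.
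\end{proof}

\begin{MyPro}\label{gain}
If a block contains a closed walk of gain greater than $1$ and a negative closed walk, the conclusions of Theorem \ref{main}(b) hold.
\end{MyPro}

\begin{proof}
We reduce from 3SAT with three distinct variables per clause and at most four occurrences per variable, which is NP-complete \cite{Tovey}. Choose oriented walls $e,f,g$, not necessarily distinct, with $J(f,e)>0$ and $J(g,f)>0$. Choose integers with
\[
W_2J(g,f)>10,\qquad W_1J(f,e)>10W_2+5,\qquad H=2W_1+8.
\]
We build the following circuit, in which unspecified thresholds are zero.
\begin{itemize}
\item Each variable has a hub $v$ with wall $e$, and a wire of strength $H$ from $v$ to itself. It also has two \emph{readers} $p^+$ and $p^-$, with wall $f$ and thresholds $\pm\frac12W_1J(f,e)$, each joined to $v$ with weight $W_1$.
\item Each clause has a node $c$ with wall $e$ and threshold $-2H$. It receives a wire of strength $H$ from the reader $p^+$ of each positive literal, and a wire of strength $-H$ from the reader $p^-$ of each negative literal.
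\item Each clause also has, for $j=0,1,2$, a node $z_j$ with wall $e$ and threshold $-H$, a hub $y_j$ with wall $f$, and a node $t_j$ with wall $g$. The hub $y_j$ is joined to $z_j$ and $z_{j+1}$ with weight $W_1$, and to $t_j$ and $t_{j+1}$ with weight $W_2$. The node $z_j$ receives a wire of strength $-H$ from $t_j$ and a wire of strength $H$ from $c$.
\end{itemize}
The requirement on hubs holds, and only finitely many kinds of nodes and wires occur. Apply Lemma \ref{realize} with $\eta\le1$ small enough for the wires, and make the adjustment of Lemma \ref{parity} for every clause. The network has bounded degree and linear size.

Consider an equilibrium. By Lemma \ref{wire}(1), a wire that leaves a uniform cluster carries its sign all along. Declare a variable true if $\bar v>0$. If it is false, the input of $p^+$ is at most $-\frac12W_1J(f,e)+5<0$. If it is true, the input of $p^-$ is likewise positive. So every false literal contributes $-H$ to its clause node, up to an error of $1$.

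Suppose that some clause has three false literals. The input of $c$ is then within $7$ of $-H$, so $\bar c=-1$. We check the two implications of Lemma \ref{parity}.
\begin{itemize}
\item The input of $y_j$ is within $2W_2+1$ of $W_1J(f,e)(\bar z_j+\bar z_{j+1})$. This gives (\ref{impl1}).
\item The input of $t_j$ is within $2$ of $W_2J(g,f)(\bar y_{j-1}+\bar y_j)$. If $|\bar y_{j-1}+\bar y_j|\ge\frac15$, then $t_j$ has uniform sign $s=\sgn(\bar y_{j-1}+\bar y_j)$. The wire from $c$ offsets the threshold of $z_j$, so the input of $z_j$ is within $2W_1+3$ of $-Hs$. This gives (\ref{impl2}).
\end{itemize}
This contradicts Lemma \ref{parity}. Hence the assignment satisfies the formula.

Conversely, take a satisfying assignment. Give each variable hub and its readers the uniform sign of the truth value. Give all the nodes $c$, $z_j$, $y_j$ and $t_j$ the sign $+1$, and let each wire carry the sign of its origin. The input of $v$ is within $2W_1+3$ of $H\bar v$. The input of $c$ is at least $H-7$, and the input of $z_j$ is within $2W_1+3$ of $H$. The estimates above show that the inputs of the readers, of $y_j$ and of $t_j$ also have the right signs. So the profile is an equilibrium.

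The construction did not use rationality. For real payoffs, an unsatisfiable formula gives a network with no equilibrium.
\end{proof}

Lemma \ref{criteria} and Propositions \ref{opposed} and \ref{gain} together prove Theorem \ref{main}(b).

\section{On Biases and Colors}

\subsection{Equilibria for the Extension Model}

\begin{proof}[Proof of Theorem \ref{bias}]
We embed the extension model in the primary model. For each $a\in A$, add a type with a single action, which pays $1$ to a neighbor playing $a$ and $0$ to any other neighbor. Then (\ref{convex}) holds. Every pair $\{a,b\}\subseteq A$ is a wall, as we see by placing large, suitably balanced weights on the two corresponding new actions. The matrix $J$ depends only on the original $M$.

Adding further one-action types changes none of this, and lets us realize any given biases by pendant stubborn players. In the other direction, players with only one available action can be absorbed into the biases of their neighbors. By Theorem \ref{main}, it remains to show that all the blocks are symmetric or monotone exactly in cases (i)--(iii).

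Terms $\alpha(a)+\gamma(b)$ do not affect $J$. In case (i), $J$ is a symmetric matrix. In case (ii), orienting the walls upward gives $J\ge0$. In case (iii), write $u_e$ and $v_e$ for the increments of $u$ and $v$ along $e$. Then $J(e,f)=-u_ev_f$, and we may take $\lambda_e=v_e/u_e$.

For the converse, we first show that there is only one block. Let $B$ be a block that no arc enters from outside. Since no two rows differ by a constant, every wall receives an arc. So $B$ contains an arc, and hence every wall of $B$ sends an arc into $B$. Call $a$ and $b$ equivalent if $\ip{m_e}{\delta_a-\delta_b}=0$ for all $e\in B$. The walls of $B$ are then exactly the inequivalent pairs. There are at least two classes, so these pairs connect $A$, and the vectors $m_e$ with $e\in B$ span all the row differences. The columns of two equivalent actions would therefore differ by a constant. So all the classes are singletons, and $B$ contains every wall.

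Suppose $B$ is monotone. If three walls formed a directed triangle, their vectors $\delta_f$ would sum to zero. Their columns in $J$ are non-negative, so these columns would vanish, and two columns of $M$ would differ by a constant. The orientation is thus a linear order, and (ii) holds.

Suppose $B$ is symmetric. View the rows of $M$ as points of $\RR^A$ modulo constant vectors. These points are distinct. Summing over a cyclically oriented triangle of walls gives
\[
\sum_e\lambda_eJ(e,f)=\lambda_f\sum_eJ(f,e)=0\qquad\text{for every }f.
\]
So both $\sum_e\lambda_em_e$ and $\sum_em_e$ vanish modulo constants. If the three points are not collinear, their three multipliers must be equal.

If the points do not all lie on one line, it follows that all the multipliers are equal. Indeed, for collinear $a,b,c$, a point $d$ off their line gives $\lambda_{ab}=\lambda_{ad}=\lambda_{ac}$. Then $J$ is a symmetric matrix. For a fixed action $o$, this says that $M(a,b)-M(a,o)-M(o,b)$ is symmetric in $a$ and $b$, which is (i).

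If the points all lie on one line, then $M(a,b)=u(a)v(b)+\alpha(a)+\gamma(b)$, with $u$ and $v$ injective. The equations $\lambda_eu_ev_f=\lambda_fu_fv_e$ force $u_e/v_e$ to have a constant sign. A positive sign gives (ii), and a negative sign gives (iii).
\end{proof}

\subsection{Coordination with Three or More Colors}

\begin{proof}[Proof of Corollary \ref{colors}]
The rows of a type are non-zero and have disjoint supports. So (\ref{convex}) holds, and every pair of colors is a wall for every type. Two walls influence each other exactly when they share a color, so there is one block. Within a type $q$, the walls $(1,2)$, $(2,3)$ and $(3,1)$ form a closed walk with influences $-q_2$, $-q_3$ and $-q_1$. The block is therefore not monotone.

For distinct colors $a,b,c$, let $e=(b,a)$ be of type $q$ and $f=(c,a)$ be of type $q'$. Symmetry requires $\lambda_eq_a=\lambda_fq'_a$. Taking $q=q'$ shows that $\lambda$ is constant on the walls of a type, and then all the types are proportional. Conversely, if every type is $q=t_qq^0$, the multipliers $1/t_q$ make $J$ symmetric.
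\end{proof}

\section{On Convergence Cycles}

The stages of Section 4 are carried out by the dynamics themselves when all the blocks are symmetric.

\begin{proof}[Proof of Theorem \ref{cycles}]
Suppose every block is symmetric. We use the bipartite expansion of \cite{ADO}: take two copies of every player, and for each edge $ij$ join each copy of $i$ to the opposite copy of $j$. Start both sides at $x$. A \emph{sweep} updates the players of the first side one at a time, and then those of the second side. After $t$ sweeps, the second side holds $F^{2t}(x)$.

We apply Section 4 to the expanded network. A sweep that starts in a closed box $X$ stays in $X$ and ends in $\hat X$. So after $O(n)$ sweeps, the profile lies in a tight box. If this box has an active wall, choose $B$ as before. By Lemma \ref{potential}, one of the next $O(1+n^2/\Delta)$ sweeps stays inside a single cell. By Lemma \ref{descent}, this cell is closed and has fewer active walls. After a bounded number of such stages, the profile is a fixed point, and so $F^{2t+2}(x)=F^{2t}(x)$. For rational payoffs, $\Delta$ is a constant and $t=O(n^2)$.

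Now suppose some block is not symmetric, and apply Lemma \ref{criteria}. An opposed pair gives a two-node circuit in which uniform signs evolve by $(s,s')\mapsto(-s',s)$. This is a cycle of length $4$.

Otherwise, take a closed walk of gain greater than $1$ and traverse it four times. Place its walls on a ring of nodes with zero thresholds. The walk is positive, so the walls can be oriented to make all the forward influences positive. The product of the numbers $r_l$ of (\ref{ratio}) around the ring is the gain, which exceeds $1$. We can therefore choose weights that satisfy (\ref{ratio}) at every node. For small $\eta$, each cluster in the network of Lemma \ref{realize} then copies the uniform sign of its predecessor. A single $+1$ travels around the ring, giving a cycle of length at least $4$.
\end{proof}

\section{Conclusion}

We classified the finite pairwise games, subject to (\ref{convex}), that have a pure equilibrium on every network with stubborn players. Symmetry and monotonicity, read on the walls of the game and applied block by block, account for all of them. For rational payoffs, the same criterion separates the games whose equilibria can be found in polynomial time on every network from those whose existence problem is NP-complete. The linear threshold model satisfies both conditions, whereas its heterogeneous version with three colors satisfies neither.

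Some questions remain. The networks of Section 5 rely on stubborn players, and without them the classification must change, since a coordination game always has its consensus equilibria. We do not know the answer in that setting. It would also be interesting to find the corresponding dichotomy for planar graphs, and to extend the counting results of \cite{ADO} to a classification over all games.

\begin{thebibliography}{99}\small

\bibitem{ADO} E. M. Adam, M. A. Dahleh and A. Ozdaglar. On threshold models over finite networks. arXiv:1211.0654, 2012.

\bibitem{BB} K. Baclawski and A. Bj\"orner. Fixed points in partially ordered sets. \emph{Advances in Mathematics} 31, 1979.

\bibitem{BW} K. Basu and J. W. Weibull. Strategy subsets closed under rational behavior. \emph{Economics Letters} 36, 1991.

\bibitem{BKS} P. Bayer, G. Kozics and N. G. Sz\H{o}ke. Best-response dynamics in directed network games. arXiv:2101.03863, 2021.

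\bibitem{Bj} A. Bj\"orner. Topological methods. In \emph{Handbook of Combinatorics}, Elsevier, 1995.

\bibitem{CSZ} W. Cao, A. Sanchez and B. Zhang. Network games with heterogeneous players. arXiv:2607.05932, 2026.

\bibitem{Davis} J. R. Davis, Z. Goldman, E. N. Koch, J. Hilty, D. Liben-Nowell, A. Sharp, T. Wexler and E. Zhou. Equilibria and efficiency loss in games on networks. \emph{Internet Mathematics} 7(3), 2011.

\bibitem{DHZ} P. Dubey, O. Haimanko and A. Zapechelnyuk. Strategic complements and substitutes, and potential games. \emph{Games and Economic Behavior} 54, 2006.

\bibitem{GO} E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. \emph{Discrete Mathematics} 30, 1980.

\bibitem{GMW} R. Gopalakrishnan, J. R. Marden and A. Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. \emph{Mathematics of Operations Research} 39, 2014.

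\bibitem{GGS} G. Gottlob, G. Greco and F. Scarcello. Pure Nash equilibria: hard and easy games. \emph{Journal of Artificial Intelligence Research} 24, 2005.

\bibitem{Harary} F. Harary. On the notion of balance of a signed graph. \emph{Michigan Mathematical Journal} 2, 1953.

\bibitem{HK} T. Harks and M. Klimm. On the existence of pure Nash equilibria in weighted congestion games. \emph{Mathematics of Operations Research} 37, 2012.

\bibitem{Kuk} N. S. Kukushkin. Best response dynamics in finite games with additive aggregation. \emph{Games and Economic Behavior} 48, 2004.

\bibitem{MS} D. Monderer and L. S. Shapley. Potential games. \emph{Games and Economic Behavior} 14, 1996.

\bibitem{Neary} P. R. Neary. When are complements and substitutes dual? arXiv:2610.39844, 2026.

\bibitem{PCZ} S. Pei, W. Cao and B. Zhang. Equilibria in heterogeneous multi-strategy network games. arXiv:2607.10997, 2026.

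\bibitem{PS} S. Poljak and M. S\r{u}ra. On periodical behaviour in societies with symmetric influences. \emph{Combinatorica} 3, 1983.

\bibitem{RRC} P. Ramazi, J. Riehl and M. Cao. Networks of conforming or nonconforming individuals tend to reach satisfactory decisions. \emph{Proceedings of the National Academy of Sciences} 113, 2016.

\bibitem{Sch} T. J. Schaefer. The complexity of satisfiability problems. In \emph{Proceedings of STOC}, 1978.

\bibitem{Tarski} A. Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific Journal of Mathematics} 5, 1955.

\bibitem{Topkis} D. M. Topkis. Equilibrium points in nonzero-sum $n$-person submodular games. \emph{SIAM Journal on Control and Optimization} 17, 1979.

\bibitem{Tovey} C. A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics} 8, 1984.

\end{thebibliography}

\end{document}
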